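# A bi-Lipschitz transformation of the Wasserstein space of univariate distributions onto a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of distributions are often analyzed by mapping them to a Hilbert space, applying linear methods there and mapping back. Ideally, the map should remove all constraints and also respect the Wasserstein metric. The quantile function has only the second property, and the log quantile density only the first. We prove that both can be achieved at once: there is a bi-Lipschitz bijection from the space of all univariate distributions with finite variance, under the Wasserstein metric, onto $L^2[0,1]$. Its distortion is an absolute constant, and no assumptions on supports, smoothness or density bounds are needed. Every such bijection has distortion at least $\sqrt2$, and none has an everywhere differentiable inverse. As a consequence, every linear model in the transformed space is a model for distributions, and errors in the two spaces agree up to constants. We apply this to transformation modes of variation and to the fraction of variance explained.

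*Key words and phrases.* Bi-Lipschitz equivalence, functional principal components, quantiles, samples of distributions, Wasserstein metric.

## 1. Introduction

In many studies, each subject contributes a distribution, such as an age-at-death distribution for a country or a distribution of signal correlations for a brain. Distributions do not form a vector space, which complicates the use of functional principal component analysis (FPCA), regression and time series models. Petersen and Müller [14] proposed to map them to a Hilbert space by an invertible transformation $\psi$, to work linearly in that space and to return by $\psi^{-1}$. They singled out the Wasserstein metric for measuring errors, and noted that isometric transformations are generally unavailable.

Existing linearizations meet only part of this goal. The log quantile density and log hazard transformations [14], like the centered log-ratio [9], remove the constraints. However, their continuity estimates depend on bounds for the densities or their derivatives. The quantile function and the Wasserstein logarithmic map are isometric, but their ranges have empty interior. Methods based on them therefore use constrained optimization [5], projections [13] or range assumptions on the model [7]. Work in higher dimensions, such as [11], also concerns embeddings rather than bijections. It follows from [8] that the Wasserstein space of the line is homeomorphic to a Hilbert space, but this gives no modulus of continuity and hence no rates.

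In this paper we show that one transformation can be both bijective and globally Lipschitz in both directions (Theorem 1). Thus, up to a bounded change of the metric, the univariate Wasserstein space is a Hilbert space. To our knowledge, even a uniformly continuous bijection with uniformly continuous inverse was not known.

Related questions arise in nonlinear functional analysis. Our Lemma 2 implies that a half-space of a Hilbert space is bi-Lipschitz equivalent to the whole space, which is closely tied to the ball–sphere problem discussed in [3, 12]. We need a quantitative version and prove it in full, without claiming priority for that statement alone. Its proof combines the parallel transport map [15], Kuiper's contraction argument [10], the Lipschitz contractibility of the sphere [4] and the idea of coordinate switching from infinite-dimensional topology [1]. The main work lies beyond this lemma. The constraints on a quantile function interact at all scales, and removing them one scale at a time by the obvious method makes the distortion diverge.

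Section 2 fixes notation, and Section 3 describes the limitations of the usual transformations. The construction is in Section 4 and the main results are in Section 5. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Distribution modeling

Let $\mathcal W$ be the set of probability distributions on $\mathbb R$ with finite second moment, and let $Q_\mu$ be the quantile function of $\mu$. The Wasserstein metric is $d_W(\mu,\mu')=\|Q_\mu-Q_{\mu'}\|_2$. It identifies $\mathcal W$ with the cone of nondecreasing functions in $L^2[0,1]$. Write $\mathcal W[0,1]$ for the distributions supported in $[0,1]$.

A space that is bi-Lipschitz equivalent to $L^2$ must be complete. We therefore work with $\mathcal W$, the completion of the set of densities with finite variance.

### 2.2. Transformations and their distortion

Write $X\simeq Y$ if there is a bi-Lipschitz bijection from $X$ onto $Y$. Its distortion is the product of the two Lipschitz constants. The letter $H$ stands for any separable infinite-dimensional real Hilbert space, and products carry the $\ell^2$ metric. When a map is evaluated at two points, $\Delta$ denotes the difference between corresponding quantities. Absolute constants are denoted by $C$, and constants depending only on the mesh parameter $m$ of Section 4 by $C_*$.

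## 3. Functional data analysis in Wasserstein space

FPCA of quantile functions can produce functions that are not monotone. The log quantile density $\log Q'$ avoids this problem, but neither it nor its inverse is continuous without further assumptions. The distributions with $Q'(u)=1+\frac12\sin(2\pi nu)$ converge to the uniform distribution, while their transforms stay away from zero. Conversely, the functions $2(\log n)1_{[1/2,\,1/2+1/n]}$ tend to zero in $L^2$, while their inverse transforms, normalized to $[0,1]$, tend to a two-point distribution.

Some loss of regularity is unavoidable.

**Proposition 1.** *A bi-Lipschitz bijection $\psi:\mathcal W\to H$ has distortion at least $\sqrt2$. Its inverse, viewed as a map into $L^2[0,1]$, is not Gâteaux differentiable at $\psi(\delta_0)$.*

## 4. Transformation approach

We first describe $\mathcal W$ by inequalities between consecutive scales. We then replace the constrained coordinates by free ones, using an auxiliary copy of $H$ that is removed at the end.

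*Gap coordinates.* Put $v_n=2^{n-1}$ for $n\le0$ and $v_n=1-2^{-n-1}$ for $n\ge0$. The $m$-mesh of $(0,1)$ divides each $[v_n,v_{n+1}]$ into $m$ equal cells, whose endpoints are called nodes.

Fix integers $m_0$ and $m$. Level 1 is the $m_0$-mesh of $(0,1)$. Level $k+1$ consists of an affine copy of the $m$-mesh inside each cell of level $k$. The nodes inside one parent cell form a doubly infinite chain. Each node $x$ has neighbors $x^\pm$ and adjacent cells $I_x^\pm$, whose lengths differ by a factor of at most 2.

Let $E_k$ be the Hilbert space of families $g=(g_x)$ indexed by the nodes of level $k$, with $\|g\|^2=\sum_x|I_x^+|g_x^2$. Let $E_k^+$ be its nonnegative cone. A function $Q$ has gaps $g^k\in E_k$, where $g_x^k$ is the average of $Q$ on $I_x^+$ minus its average on $I_x^-$.

For a node $y$ of level $k+1$ in a cell $I\in\{I_x^-,I_x^+\}$, put $d_{xy}=|x-y|/|I|$. Summing over these $y$, define
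$$(\Lambda\nu)_x=\sum_y(1-d_{xy})\nu_y\in[0,\infty],\qquad \nu\in E_{k+1}^+.$$

**Proposition 2.** *The map $Q\mapsto(\int Q,(g^k)_{k\ge1})$ is a linear isomorphism of $L^2[0,1]$ onto $\mathbb R\oplus\bigoplus_kE_k$. It takes $\mathcal W$ onto $\mathbb R\times\mathcal X$, where*
$$\mathcal X=\Big\{(g^k)\in\bigoplus_kE_k:\ g^k\ge0\ \text{ and }\ \Lambda g^{k+1}\le g^k\ \text{ for all }k\Big\}.$$

*Free coordinates for one constraint.* Let $N$ be an equivalent norm on $\ell^2(\mathcal A)$, with $\mathcal A$ finite or countable, and let $0<c\le1$. Call a convex function $\phi$ on the nonnegative cone admissible if
$$\phi(0)\le0,\qquad \phi(\xi)-\phi(0)\ge cN(\xi),\qquad |\phi(\xi)-\phi(\xi')|\le N(\xi-\xi')/c .$$

**Proposition 3.** *To each admissible $\phi$ one can assign a bijection $z\mapsto(\xi,h)$ of $H$ onto $\{\xi\ge0:\phi(\xi)\le0\}\times H$, taking $0$ to $(0,0)$ when $\phi(0)=0$, such that*
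$$N(\Delta\xi)\le C_c\|\Delta\phi\|_\infty+C'\|\Delta z\|,\tag{4.1}$$
$$\|\Delta h\|\le C'(\|\Delta\phi\|_\infty+\|\Delta z\|),\qquad \|\Delta z\|\le C'(\|\Delta\phi\|_\infty+N(\Delta\xi)+\|\Delta h\|).\tag{4.2}$$
*Here $C_c$ depends only on $c$, while $C'$ may also depend on $N$. For intervals $[0,T]$, where $\phi(\xi)=\xi-T$, and any $\epsilon>0$, one can also arrange, with $C'=C'(\epsilon)$, that*
$$|\Delta\xi|+|\Delta T-\Delta\xi|\le(1+\epsilon)|\Delta T|+C'\|\Delta z\|.\tag{4.3}$$

We say that $\xi$ is *decoded* from the *key* $z$.

*Passing between levels.* One cannot simply decode $g^{k+1}$ subject to $\Lambda g^{k+1}\le g^k$. A unit jump at relative distance $s$ from the right end of a cell uses only an amount $s$ of the gap at the left end. Moving that jump to the right endpoint costs $\sqrt s$ in the normalized $L^2$ norm. The feasible set therefore fails to depend on $g^k$ in a Lipschitz way.

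We repair this by spreading part of each gap to its neighbors. Let $P$ move the mass at each node $x$ to $x^\pm$, in the proportions $|I_x^\mp|/(|I_x^-|+|I_x^+|)\in[\frac13,\frac23]$. This preserves mass and barycenter.

Let $\varphi_n$ be the piecewise linear hat function that equals 1 at $v_n$ and vanishes outside $(v_{n-1},v_{n+1})$. Write $\nu_I$ for the restriction of $\nu$ to a parent cell $I$, rescaled to $(0,1)$, and $\langle f,\nu_I\rangle=\sum_yf(y)\nu_y$. Define
$$A(\nu_I)^2=\sum_n2^{-|n|}\langle\varphi_n,\nu_I\rangle^2,\qquad \mathbf A(\nu)^2=\sum_I|I|A(\nu_I)^2 .$$
Put $\mathcal X_k=\{(g,\nu)\in E_k^+\times E_{k+1}^+:\Lambda\nu\le g\}$.

**Proposition 4.** *For every $k\ge1$ there is a bijection $(g,\nu,h)\mapsto(g',z)$ of $\mathcal X_k\times H$ onto $E_k^+\times H$ that fixes the origin and is $C_*$-Lipschitz in both directions. It satisfies $g'=g-w+Pw$, where $w=w(g,\nu,h)$ and $0\le w\le g$. Moreover,*
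$$\|\Delta w\|\le C\,\mathbf A(\Delta\nu)+C_*(\|\Delta g\|+\|\Delta h\|),\tag{4.4}$$
$$\|\Delta\nu\|\le Cm^{-1/2}\|\Delta g'\|+C_*\|\Delta z\|.\tag{4.5}$$

The constants $C$ in (4.4) and (4.5) do not depend on $m$. For large $m$, perturbations therefore contract as they pass between levels in either direction, and the distortion does not accumulate.

## 5. Theoretical results

**Theorem 1.** (i) *There are an absolute constant $D$ and a bijection $\psi:\mathcal W\to L^2[0,1]$ such that*
$$d_W(\mu,\mu')\le\|\psi(\mu)-\psi(\mu')\|_2\le D\,d_W(\mu,\mu')\qquad\text{for all }\mu,\mu'\in\mathcal W.$$
*The integral of $\psi(\mu)$ is the mean of $\mu$, and shifting $\mu$ by a constant adds that constant to $\psi(\mu)$.*

(ii) $\mathcal W[0,1]\times H\simeq H$.

The factor $H$ in (ii) is needed because $\mathcal W[0,1]$ is compact. The topological counterpart of (ii) follows from Toruńczyk's factor theorem [16].

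In [14], convergence results rest on conditions (T0)–(T3) for the transformation and on uniform bounds for the densities, their reciprocals and their derivatives. With Theorem 1, a moment condition suffices.

Let $\mu_1,\dots,\mu_n$ be i.i.d. in $\mathcal W$. Let $X_1=\psi(\mu_1)$ have mean $\vartheta$, covariance eigenvalues $\tau_k$ and eigenfunctions $e_k$. Following [14], define the modes of variation and truncated representations by
$$M_k(t)=\psi^{-1}(\vartheta+t\sqrt{\tau_k}\,e_k),\qquad \mu_{1,K}=\psi^{-1}\Big(\vartheta+\sum_{k\le K}\langle X_1-\vartheta,e_k\rangle e_k\Big).$$
The unexplained Fréchet variance is $V_\infty-V_K=E\,d_W(\mu_1,\mu_{1,K})^2$. Let $\hat M_k$ be the empirical modes computed from estimates $\check\mu_i$, with the signs of the eigenfunctions aligned.

**Theorem 2.** *If $E\,d_W(\mu_1,\delta_0)^2<\infty$, then for every $K$,*
$$D^{-2}\sum_{k>K}\tau_k\le V_\infty-V_K\le\sum_{k>K}\tau_k .$$
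*Suppose also that $E\,d_W(\mu_1,\delta_0)^4<\infty$, that $\tau_1>\dots>\tau_{K+1}$, and that $n^{-1}\sum_id_W(\mu_i,\check\mu_i)^2=O_p(\varepsilon_n^2)$ with $\varepsilon_n\to0$. Then, for fixed $t_0$,*
$$\max_{k\le K}\ \sup_{|t|\le t_0}d_W\big(M_k(t),\hat M_k(t)\big)=O_p(n^{-1/2}+\varepsilon_n).$$

The $\check\mu_i$ may be empirical distributions, so no density estimation step is required.

## 6. Discussion

The Wasserstein geometry of the line places no Lipschitz obstruction on the transformation approach. By Theorem 1, $\mathcal W$ carries a vector space structure and a Hilbert norm whose metric is equivalent to $d_W$. Gaussian laws, linear regressions and autoregressions in this structure always produce distributions, and both upper and lower bounds on their estimation errors transfer to $d_W$.

The result is an existence theorem. The constant $D$ produced by the proof is very large, and the map is not proposed as a numerical method. Its modes may have atoms, and we do not claim that they explain more variance than those of other transformations.

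We leave open the smallest possible distortion, as well as the corresponding question for densities under the $L^2$ metric. There is no analogue in dimension three or higher, where the Wasserstein space does not even embed bi-Lipschitzly into a Hilbert space [2].

## Appendix: Details on theoretical results

### A.1. Auxiliary lemmas

Let $S$ be the unit sphere of $H$.

**Lemma 1.** *There are a separable Hilbert space $\mathcal E$, Lipschitz maps $\sigma,\sigma':\mathcal E\to S$ and bijections $\Phi_\theta$ of $S\times\mathcal E$, $0\le\theta\le1$, with the following properties. The map $\Phi_0$ is the identity, both $\Phi_\theta(s,B)$ and $\Phi_\theta^{-1}(s,B)$ are Lipschitz in $(\theta,s,B)$, and*
$$\Phi_1(s,B)=(s',B')\quad\text{implies}\quad s'=\sigma(B)\ \text{ and }\ s=\sigma'(B').\tag{A.1}$$

*Proof.* *Step 1.* We assign to each Hilbert–Schmidt operator $K$ on $H$ a linear isometry $J(K):H\to H$ with $\|KJ(K)\|\le1/4$. The assignment will be Lipschitz from the Hilbert–Schmidt norm to the operator norm.

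Fix isometries $J_n:H\to H$, $n\ge1$, whose ranges are orthogonal and span $H$. Put
$$p_0=\tfrac14,\qquad p_n=\min(\|KJ_n\|_{HS},\tfrac14),\qquad t_n^2=\sum_{l\ge n}\|KJ_l\|_{HS}^2,\qquad k_n=p_{n-1}\chi(t_n).$$
Here $\chi$ is Lipschitz with values in $[0,1]$, equals 1 on $[0,\frac18]$ and vanishes on $[\frac14,\infty)$. Summing $k_n^2$ from the first $n$ with $t_n\le\frac18$ gives $\|k\|\ge\frac18$.

For two operators, $|\Delta k_n|\le|\Delta p_{n-1}|+p_{n-1}^*|\Delta\chi(t_n)|$, where $p_{n-1}^*$ belongs to the operator with the smaller $t_n$. The last term vanishes unless this $t_n$ is below $\frac14$. For each operator, $\sum_{t_n<1/4}p_{n-1}^2\le\frac18$. Hence $K\mapsto k\in\ell^2$ is Lipschitz, and $J(K)=\sum_nk_nJ_n/\|k\|$ has the required properties.

*Step 2.* Let $\mathfrak g$ be the space of skew-adjoint Hilbert–Schmidt operators, and let $\mathcal E=L^2([0,1];\mathfrak g)$. For $B\in\mathcal E$, solve $\Gamma_B'=B\Gamma_B$ with $\Gamma_B(0)=I$, and put $G(B)=\Gamma_B(1)$. These operators are orthogonal. Differentiating $\Gamma_{B'}^{-1}\Gamma_B$ gives $\|\Gamma_B(u)-\Gamma_{B'}(u)\|_{HS}\le\|B-B'\|$.

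For $\eta\in\mathfrak g$, define
$$R_\eta B=B+\Gamma_B\,\eta\,\Gamma_B^{-1},\qquad L_\eta B=R_{G(B)^{-1}\eta G(B)}B .$$
Then $\Gamma_{R_\eta B}(u)=\Gamma_B(u)e^{u\eta}$. Consequently $G(R_\eta B)=G(B)e^\eta$ and $G(L_\eta B)=e^\eta G(B)$, and the inverse maps are $R_{-\eta}$ and $L_{-\eta}$. For bounded $\eta$, both maps are jointly Lipschitz in $(\eta,B)$.

*Step 3.* We construct invertible operators $G_\theta(B)$ with $G_0=I$ and $G_1=G$. They and their inverses will be uniformly bounded and Lipschitz in $(\theta,B)$ in operator norm.

Put $K=G-I$, $J=J(K)$, $\Pi=I-JJ^*$ and $M=I+\Pi K\Pi$. Since $K^*=-G^{-1}K$, we have $\|M-G\|\le\frac12$. Join $G$ to $M$ by a segment.

To join $M$ to $I$, define $V:\ell^2(H)\to H$ by $V(x_0,x_1,\dots)=\Pi x_0+J\sum_{n\ge1}J_n\Pi x_n$. Then $V$ is Lipschitz in $B$, and $V^*V=\operatorname{diag}(\Pi,\Pi,\dots)$. On operators commuting with $V^*V$, the map $F\mapsto I+V(F-I)V^*$ is multiplicative. It sends $\operatorname{diag}(M,I,I,\dots)$ to $M$.

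If $O_t$ is the rotation of $H\oplus H$ by angle $t$, then
$$O_t\operatorname{diag}(M,I)\,O_t^{-1}\operatorname{diag}(M^{-1},I),\qquad 0\le t\le\pi/2,$$
joins the identity to $\operatorname{diag}(M^{-1},M)$. Applied to the pairs of coordinates $(1,2),(3,4),\dots$, this joins $\operatorname{diag}(M,I,I,\dots)$ to $\operatorname{diag}(M,M^{-1},M,\dots)$. The reversed path for $M^{-1}$, applied to $(0,1),(2,3),\dots$, then reaches the identity. All these operators commute with $V^*V$, so their images complete the required path.

*Step 4.* Fix $e\in S$. For $s\in S$, the unit vector $v=J(s\otimes s+e\otimes e)e$ satisfies $\langle v,s\rangle^2+\langle v,e\rangle^2\le\frac14$. The plane rotations taking $e$ to $v$ and $v$ to $s$ therefore have bounded Lipschitz generators $\eta_1(s),\eta_2(s)\in\mathfrak g$. Put $U_s=\exp(\eta_2(s))\exp(\eta_1(s))$, so that $U_se=s$.

Define $\Phi_\theta(s,B)=(s',B')$ by
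$$B_1=R_{-\theta\eta_2(s)}R_{-\theta\eta_1(s)}B,\qquad s'=\frac{G_\theta(B_1)s}{\|G_\theta(B_1)s\|},\qquad B'=L_{-\theta\eta_1(s')}L_{-\theta\eta_2(s')}B_1 .$$
Each operation changes one variable invertibly while fixing the other, and has the required Lipschitz bounds. At $\theta=1$ we have $G(B_1)=G(B)U_s^{-1}$, so $s'=G(B)e$. Also $G(B')s=U_{s'}^{-1}s'=e$. Thus (A.1) holds with $\sigma(B)=G(B)e$ and $\sigma'(B)=G(B)^{-1}e$. ∎

**Lemma 2.** *For every $\epsilon>0$ there is a bi-Lipschitz bijection $(t,z)\mapsto(v,h)$ of $[0,\infty)\times H$ onto $H\times H$ that fixes the origin and has $\|v\|=t$. Writing $v=t\,s(t,z)$ for $t>0$, one has $\|s(t,z)-s(t',z)\|\le\epsilon|\log(t/t')|$.*

*Proof.* Take $h,z\in\ell^2(\mathbb Z;\mathcal E)$ and fix $R\ge2$. We define $z$ from $(v,h)$. If $v=0$, put $z=h$. Otherwise let $t=\|v\|$ and $\theta_j=\min\{1,(\log_Rt-j)_+\}$. Set $s_j=v/t$ for large $j$, and proceed downward by
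$$(s_{j-1},R^{-j}z_j)=\Phi_{\theta_j}(s_j,R^{-j}h_j).\tag{A.2}$$

Suppose $R^i\le t\le R^{i+1}$. Then $z_j=h_j$ for $j>i$, and $\|z_j-h_j\|\le CR^j$ for $j\le i$. Hence $\|z-h\|\le Ct$. For $j<i$, (A.1) gives
$$s_{j-1}=\sigma(R^{-j}h_j),\qquad s_j=\sigma'(R^{-j}z_j).$$
Given any $(t,z)$, the second formula defines $s_j$ for all $j<i$. Inverting (A.2) then determines $h$ and $s_i=v/t$, consistently by (A.1). The map is therefore bijective.

On this range of $t$, each $z_j$ is a Lipschitz function of $h_j$, $h_{j+1}$ and, only when $j\in\{i-1,i\}$, of $v$. Each $h_j$ is a Lipschitz function of $z_j$, $z_{j-1}$ and, only when $j=i$, of $t$. Finally, $v$ is a Lipschitz function of $(t,z_i,z_{i-1})$. All constants depend only on $R$.

The definitions agree where two ranges meet, so the bounds are global. The case $t=0$ is covered by $\|z-h\|\le Ct$. For fixed $z$ and $t$ within one range, $s_i$ depends on $t$ only through $\theta_i$. This gives the last assertion with $\epsilon=C/\log R$. ∎

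Applying Lemma 2 in each coordinate gives
$$\ell^2_+(\mathcal A)\times H\simeq\ell^2(\mathcal A;H)\times H\simeq H,\tag{A.3}$$
where $\xi\in\ell_+^2(\mathcal A)$ corresponds to a vector $v$ with $\|v_a\|=\xi_a$.

### A.2. Proofs of propositions and theorems

**Proof of Proposition 1.** Normalize so that $\psi(\delta_0)=0$ and $d_W\le\|\Delta\psi\|\le Dd_W$. Take a centered $\mu\ne\delta_0$. Put $t=\|\psi(\mu)\|$ and $\mu'=\psi^{-1}(-\psi(\mu))$. Chebyshev's inequality for monotone functions gives $\langle Q_\mu,Q_{\mu'}\rangle\ge0$. Hence $2t\le Dd_W(\mu,\mu')\le D\sqrt2\,t$.

A Gâteaux derivative of $\psi^{-1}$ at 0 would be an injective linear map whose values are both nondecreasing and nonincreasing. Its range would consist of constants, which is impossible. ∎

**Proof of Proposition 2.** Let $Q_k$ be the average of $Q$ on the cells of level $k$, with $Q_0=\int Q$. The differences $Q_k-Q_{k-1}$ are orthogonal and sum to $Q-Q_0$. On each parent cell, such a difference is an arbitrary mean-zero step function in $L^2$, and its jumps are the gaps.

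Its norm is equivalent to the weighted norm of its jumps. One inequality is immediate. The other follows by summing the jumps outward from the midpoint and using
$$\sum_{i\ge0}q^i\Big(\sum_{l=0}^i|c_l|\Big)^2\le(1-\sqrt q)^{-2}\sum_{i\ge0}q^ic_i^2,\qquad 0<q<1,\tag{A.4}$$
with $q=2^{-1/m}$ or $2^{-1/m_0}$. Inequality (A.4) is Young's convolution inequality. This proves that the map is an isomorphism.

If $g^{k+1}\ge0$, summation by parts shows that the jump of $Q_{k+1}$ at a node $x$ of level $k$ is $g_x^k-(\Lambda g^{k+1})_x$. The inequalities defining $\mathcal X$ are therefore necessary.

Conversely, suppose they hold. Then $Q_1$ is nondecreasing. On each cell of level $k$, the function $Q_{k+1}$ is nondecreasing and lies between the values of $Q_k$ on the two neighboring cells. It also has nonnegative jumps at the nodes of level $k$. By induction every $Q_k$ is nondecreasing, and so is $Q$. ∎

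**Proof of Proposition 3.** First let $\phi(\xi)=N(\xi)-T$. Add the coordinate $\xi_0=T-N(\xi)\ge0$ and apply (A.3). In the resulting variable $v$,
$$T=\mathcal N(v):=\|v_0\|+N\big((\|v_a\|)_{a\in\mathcal A}\big).$$
The function $\mathcal N$ is positively homogeneous, Lipschitz and comparable to $\|v\|$. Thus $v\mapsto\mathcal N(v)v/\|v\|$ is a bi-Lipschitz bijection. Composing with the inverse of the map in Lemma 2 gives a bi-Lipschitz bijection $(T,\xi,h)\mapsto(T,z)$.

In the reverse direction, $\xi=TF(s(T,z))$, where $F(s)=(\|s_a\|)_a/\mathcal N(s)$ is Lipschitz and $N(F)\le1$. For fixed $z$ and $T<T'$,
$$\xi'-\xi=(T'-T)F(s')+T\big(F(s')-F(s)\big).$$
Since $T\log(T'/T)\le T'-T$, the last term has norm at most $\epsilon(T'-T)/2$ if the parameter in Lemma 2 is small enough. This proves (4.1), with constant 2, as well as (4.2) and (4.3).

For general $\phi$, use the radial map $ts\mapsto\tau s$, where $N(s)=1$ and $\tau=\phi(ts)-\phi(0)$. By convexity, $t\mapsto\tau$ has slopes in $[c,1/c]$. The map therefore takes $\{\phi\le0\}$ onto $\{N\le-\phi(0)\}$.

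Consider two triples $(\phi,t,s)$ and $(\phi',t',s')$ with $t\le t'$. The difference $\tau'-\tau$ is within $2\|\Delta\phi\|_\infty+tN(\Delta s)/c$ of a number in $[c(t'-t),(t'-t)/c]$. In any norm, $N(ts-t's')$ is comparable to $|\Delta t|+\min(t,t')N(\Delta s)$, with absolute constants. Hence the radial map and its inverse are jointly Lipschitz in the point and in $\phi$, with constants depending only on $c$. ∎

**Proof of Proposition 4.** Let $\varphi(u)=\min(u,1-u)=\sum_n2^{-|n|-1}\varphi_n(u)$. Define the monotone norms
$$N(\nu_I)=A(|\nu_I|)+\langle\varphi,|\nu_I|\rangle,\qquad \mathbf N(\nu)^2=\sum_I|I|N(\nu_I)^2 .$$
Up to absolute constants, $N(\nu_I)^2$ is the sum over $n$ of $2^{-|n|}$ times the squared mass of $|\nu_I|$ in $[v_n,v_{n+1}]$. Hence
$$\|\nu\|\le Cm^{-1/2}\mathbf N(\nu),\qquad \mathbf N(\nu)\le Cm\|\nu\|,\qquad N(\nu_I)\le2\langle1,|\nu_I|\rangle .\tag{A.5}$$
By Cauchy–Schwarz, $|\langle\varphi,\nu_I\rangle|\le A(\nu_I)$, and
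$$\langle\varphi,|\nu_I|\rangle\le C\sqrt s\,N(\nu_I)\quad\text{if $\nu_I$ is supported in }\{\varphi\le s\}.\tag{A.6}$$

Split $1-d=\kappa(d)+\lambda(d)$, where $\kappa(d)=(1-4d/3)_+$ and $\lambda(d)=\min(d/3,1-d)$. Then $\kappa(d)+\kappa(1-d)\ge\frac23$ and $\varphi/3\le\lambda\le\varphi$. Define $\kappa\nu$ and $\lambda\nu$ in the same way as $\Lambda\nu$, with these kernels. Since $\lambda$ is linear between the points $v_n$, we have $\|\lambda\nu\|\le C\mathbf A(\nu)$ for signed $\nu$.

Fix powers of two $\beta<\alpha\le\frac14$, to be chosen independently of $m$. A node of level $k+1$ is *central* if $\varphi>\alpha$ there, and *outer* otherwise. An outer node is *intermediate* if $\varphi>\beta$, and *deep* otherwise.

Let $\mathcal Y$ consist of all $(g,\nu,\gamma,w)$ with $g,w\in E_k^+$, with $\nu,\gamma\in E_{k+1}^+$ and with $\gamma$ supported on outer nodes, such that
$$\Lambda\nu\le g,\qquad 2w+\lambda\nu\le g,\qquad N(\nu_I+\gamma_I)\le12(w_x+w_{x'})\tag{A.7}$$
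for each cell $I=(x,x')$ of level $k$.

We parametrize $\mathcal Y\times H$ in two ways. In each, we decode the variables successively by Proposition 3, using a separate key for each variable. Keys and auxiliary outputs carry the weight of their node or cell, and the auxiliary outputs together form the factor $H$.

Such a procedure is invertible one variable at a time. By (4.2), it is a bi-Lipschitz bijection once two facts hold in the weighted $\ell^2$ norms:

- **(a)** the functions $\phi$ used are Lipschitz functions of the point of $\mathcal Y$;
- **(b)** the decoded point is a Lipschitz function of the given variables and the keys.

Square summability in both directions follows by comparison with the origin. In the estimates below, neighboring nodes and cells have comparable weights, so local bounds can be squared and summed.

*Step 1: Decoding $(\gamma,w)$ given $(g,\nu)\in\mathcal X_k$.* Denote the keys by $h$. Put $q=g-\lambda\nu\ge\kappa\nu$ and $R_I=6(q_x+q_{x'})$. By (A.5), $N(\nu_I)\le R_I/2$.

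The feasible $\gamma_I$ are those with $N(\nu_I+\gamma_I)\le R_I$. They form the set $\{\phi\le0\}$ for
$$\phi(\gamma_I)=\max\big\{N(\nu_I+\gamma_I),\ N(\nu_I)+\tfrac12N(\gamma_I)\big\}-R_I .$$
This function is admissible with $c=\frac12$. Since $\nu$ and $\gamma$ are nonnegative, $\|\Delta\phi\|_\infty\le2A(\Delta\nu_I)+|\Delta R_I|$. Decode each $\gamma_I$.

In terms of $\bar w=q/2-w$, the remaining constraints are
$$0\le\bar w_x\le q_x/2,\qquad 12(\bar w_x+\bar w_{x'})\le R_I-N(\nu_I+\gamma_I).$$
Decode $\bar w$ at the even nodes of each chain and then at the odd nodes. Each variable ranges over the interval allowed by the earlier choices, whose length is a minimum of three slacks. Facts (a) and (b) follow, and (4.1) gives (4.4). We obtain $\mathcal X_k\times H\simeq\mathcal Y\times H$, preserving $(g,\nu)$.

*Step 2: A second order of decoding.* Split $\nu=\nu^c+\nu^o$ into its central and outer parts. Put
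$$\omega=\nu^o+\gamma,\qquad r=\lambda\nu^o,\qquad g'=g-w+Pw,\qquad b=g'-r .$$
Passing to $(b,\nu,\omega,w)$ is a linear isomorphism. In these variables, $\mathcal Y$ is described by nonnegativity and
$$w+Pw+\lambda\nu^c\le b,\tag{A.8}$$
$$\Lambda\nu^c+\kappa\nu^o\le b+w-Pw,\tag{A.9}$$
$$N(\omega_I+\nu_I^c)\le12(w_x+w_{x'}),\qquad \nu^o\le\omega .\tag{A.10}$$
An outer node $y$ enters (A.9) only at the nearer endpoint $x$ of its parent cell, with coefficient $\kappa_y=\kappa(d_{xy})\in[\frac23,1]$.

Given $b\in E_k^+$ and keys $z$, decode in the following order. At each stage, use all the constraints with the later variables set to zero.

1. Decode $w$ in three rounds, according to position in the chain modulo 3. Only (A.8) restricts these variables, since it implies $b+w-Pw\ge0$.
2. Decode each $\omega_I$ subject to $N(\omega_I)\le12(w_x+w_{x'})$.
3. At each $x$, list the intermediate nodes nearer to $x$, from both sides, in order of decreasing $d_{xy}$. Decode $\kappa_y\nu_y\in[0,\min(\kappa_y\omega_y,L)]$, where $L$ is the current slack in (A.9) at $x$. Use (4.3) with $\epsilon=1/(20m)$.
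4. Decode $\nu_I^c$, first for even and then for odd cells. Here $\phi$ is the maximum of left side minus right side over the five constraints involving $\nu_I^c$. It is admissible with $c=\alpha/6$, because $\varphi>\alpha$ at central nodes and $N$ contains the linear term $\langle\varphi,\cdot\rangle$.
5. Decode the deep nodes as in stage 3.

Setting later variables to zero preserves feasibility, so every point of $\mathcal Y$ is reached. Conversely, the infinite sums in (A.9) satisfy the constraint because all their partial sums do.

Fact (a) is clear except for the slacks in stages 3 and 5. These involve partial sums along a list whose $i$th weight is comparable, up to $C_*$, to $|I_x^+|2^{-i/(2m)}$. They are therefore controlled by (A.4).

*Step 3: Estimates for this decoding.* Put $\delta=\|\Delta b\|+C_*\|\Delta z\|$. Stages 1 and 2 give $\|\Delta w\|+\mathbf N(\Delta\omega)\le C\delta$.

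In one step of stage 3 or 5, write $T=\min(\kappa_y\omega_y,L)$, $\xi=\kappa_y\nu_y$ and $L_{\rm new}=(L-T)+(T-\xi)$. Both $T$ and $L-T$ are nondecreasing in $L$, so
$$|\Delta T|+|\Delta(L-T)|\le|\Delta L|+2|\Delta\omega_y| .$$
With (4.3), this yields
$$|\Delta\xi|+|\Delta L_{\rm new}|\le(1+\epsilon)\big(|\Delta L|+2|\Delta\omega_y|\big)+C_*\|\Delta z_y\|.$$

Consider the block of $2m$ nodes with $2^{-n-1}<d_{xy}\le2^{-n}$. Let $F_n$ be the sum of $|\Delta\xi|$ over the block, plus $|\Delta L|$ at its end. Let $G_n$ be the sum of $2|\Delta\omega_y|+C_*\|\Delta z_y\|$ over the block. Since $(1+\epsilon)^{2m}\le1.2$,
$$F_n\le1.2\,(F_{n-1}+G_n).$$
For the first block $n_0$ of a stage, $F_{n_0-1}$ is replaced by the initial value $|\Delta L|$. As $1.2<\sqrt2$, Young's inequality gives
$$\Big(\sum_n2^{-n}F_n^2\Big)^{1/2}\le C2^{-n_0/2}|\Delta L|+C\Big(\sum_n2^{-n}G_n^2\Big)^{1/2}.\tag{A.11}$$

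Now square and sum over $x$. For stage 3, (A.11) gives $\mathbf N(\Delta\nu^{\rm int})\le C\delta$. Its last term also shows that the slacks at the end of that stage satisfy $\|\Delta L\|\le C\beta^{-1/2}\delta$.

By (4.1), after stage 4 we have
$$\mathbf N(\Delta\nu^c)+\|\Delta L\|\le C_\alpha\beta^{-1/2}\delta,$$
where $C_\alpha$ depends only on $\alpha$. In stage 5, $2^{-n_0}=\beta$, so (A.11) gives $\mathbf N(\Delta\nu^{\rm deep})\le C_\alpha\delta$.

This proves (b). Together with (A.6), it shows that
$$\mathbf N(\Delta\nu)\le C_\alpha\beta^{-1/2}\delta,\qquad \|\Delta r\|\le\big(C\sqrt\alpha+C_\alpha\sqrt\beta\big)\delta .\tag{A.12}$$
Choose first $\alpha$ and then $\beta$ so that the last bracket is at most $\frac12$. Both are now absolute constants.

*Step 4: Replacing $b$ by $g'$.* Fix $z$ and $g'\in E_k^+$. By (A.12), the equation $b+r(b_+,z)=g'$ has a unique solution $b\in E_k$.

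Suppose that $b_x<0$. Then (A.8), applied to $b_+$, forces $w=0$ at $x$ and at both its neighbors. By (A.10), $\nu$ vanishes in both cells adjacent to $x$. Thus $r_x=0$ and $b_x=g_x'\ge0$, a contradiction.

It follows that $(b,z)\mapsto(g',z)$ is a bi-Lipschitz bijection of $E_k^+\times H$, with $\|\Delta b\|\le2\|\Delta g'\|+C_*\|\Delta z\|$. Now (A.5) and (A.12) give (4.5). Composing with Step 1 completes the proof. Level $k$ entered only through the ratios of adjacent cell lengths, so no constant depends on $k$ or $m_0$. ∎

**Proof of Theorem 1.** We use two properties of $P$. First, if $0\le w\le g$ and $f$ is nonnegative and affine on a parent cell $I$, then Tonelli's theorem gives
$$\langle f,(g-w+Pw)_I\rangle=\langle f,g_I\rangle .\tag{A.13}$$

Second, only the nodes $v_{n-1},v_n,v_{n+1}$ contribute to $\langle\varphi_n,(Pw-w)_I\rangle$, with coefficients at most $C/m$. Their weights are comparable to $|I|2^{-|n|}/m$. Hence, for signed $w$,
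$$\mathbf A(Pw-w)\le Cm^{-1/2}\|w\|,\tag{A.14}$$
with $m_0$ in place of $m$ at level 1.

*Step 1: Joining the levels.* Let $g=(g^k)\in\mathcal X$ and $h=(h^k)\in\ell^2(H)$. Using Proposition 4, consider the equations
$$w^k=w(g^k,\nu^{k+1},h^k),\qquad \nu^k=g^k-w^k+Pw^k,\qquad k\ge1,\tag{A.15}$$
on the closed subset $\{0\le w\le g\}$ of $\bigoplus_kE_k$. They are well defined because $\Lambda\nu^{k+1}=\Lambda g^{k+1}\le g^k$ by (A.13).

Fix $m$ so large that, by (4.4) and (A.14), these equations define a contraction in $w$ with constant $\frac12$, and the coefficient $Cm^{-1/2}$ in (4.5) is at most $\frac12$. The unique solution is $C_*$-Lipschitz in $(g,h)$. Proposition 4 sends $(g^k,\nu^{k+1},h^k)$ to $(\nu^k,z^k)$. We obtain a $C_*$-Lipschitz map
$$\mathcal X\times H\to E_1^+\times H,\qquad (g,h)\mapsto(\nu^1,z).\tag{A.16}$$

Conversely, given $(\nu^1,z)$, invert Proposition 4 successively to obtain $(g^k,\nu^{k+1},h^k)$ from $(\nu^k,z^k)$. By (4.5),
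$$\|\Delta\nu^{k+1}\|\le\tfrac12\|\Delta\nu^k\|+C_*\|\Delta z^k\|.$$
Therefore $(\nu^k)$, and then $(g,h)$, are square summable and $C_*$-Lipschitz in $(\nu^1,z)$. By (A.13), $g\in\mathcal X$, and (A.15) holds. Thus (A.16) is a bi-Lipschitz bijection whose constants do not depend on $m_0$.

*Step 2: Removing the auxiliary space.* Define
$$\rho_n=2^{-n}\langle\varphi_{2n}-\varphi_{2n+1},\nu^1\rangle,\qquad n\ge1.$$
Let $\nu^\circ$ be obtained from $\nu^1$ by replacing each pair of coordinates at $v_{2n},v_{2n+1}$ by its minimum. Given the other coordinates, $\rho_n$ determines the difference of this pair. Hence $\nu^1\mapsto(\rho,\nu^\circ)$ is a bi-Lipschitz bijection of $E_1^+$ onto $\ell^2\times\ell_+^2$, with the inherited weights on the second factor. For fixed $\nu^\circ$, we have $\|\Delta\nu^1\|\le Cm_0^{-1/2}\|\Delta\rho\|$.

Put $\zeta=(\nu^\circ,z)$. Then $(g,h)\mapsto(\rho,\zeta)$ is a bi-Lipschitz bijection. By (A.14) and Step 1,
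$$\|\Delta\rho\|\le C_*m_0^{-1/2}\|\Delta h\|\quad\text{for fixed }g,\qquad \|\Delta h\|\le C_*m_0^{-1/2}\|\Delta\rho\|\quad\text{for fixed }\zeta .$$
Choose $m_0$ so that both coefficients are at most $\frac12$, and identify the spaces of $h$ and $\rho$ by a linear isometry.

By the contraction principle, the equation $h=\rho$ has exactly one solution for each $g$, and this solution is Lipschitz in $g$. It also has exactly one solution for each $\zeta$, Lipschitz in $\zeta$. The solution set is therefore bi-Lipschitz equivalent both to $\mathcal X$ and to $\ell_+^2\times H$. By (A.3), $\mathcal X\simeq H$.

By Proposition 2, the centered distributions thus admit a bi-Lipschitz bijection onto the mean-zero functions in $L^2[0,1]$. Rescale it so that it does not decrease distances, and add the mean of $\mu$ as a constant function. This proves (i).

*Step 3: Compact support.* A nondecreasing $Q$ takes values in $[0,1]$ exactly when
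$$\langle1-u,g^1\rangle\le\textstyle\int Q\le1-\langle u,g^1\rangle .$$
By (A.13), this condition is unchanged when $g^1$ is replaced by $\nu^1$. Hence (A.16) gives $\mathcal W[0,1]\times H\simeq\mathcal S\times H$, where $\mathcal S$ is the set of nondecreasing $[0,1]$-valued step functions of level 1.

To parametrize $\mathcal S\times H$, first decode the value $a\in[0,1]$ on a cell next to the midpoint. Then decode the jumps outward, each in $[0,L]$, where $L$ is the remaining slack. Start with $L=a$ on the left and $L=1-a$ on the right. The proof of (A.11), with $m_0$ in place of $m$ and without $\omega$, gives the Lipschitz bound for decoding. Comparison with zero initial slacks gives square summability, and (A.4) gives the bound for the inverse. Thus $\mathcal S\times H\simeq H$, which proves (ii). ∎

**Proof of Theorem 2.** Since $\psi$ is a bijection, $\psi(\mu_{1,K})$ is exactly the truncated Karhunen–Loève expansion of $X_1$. The first assertion follows from Theorem 1.

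For the second, $E\|X_1\|^4<\infty$. The empirical mean and covariance operator of the $\psi(\mu_i)$ therefore have error $O_p(n^{-1/2})$. By Theorem 1 and Cauchy–Schwarz, replacing $\mu_i$ by $\check\mu_i$ changes both by $O_p(\varepsilon_n)$. A simple eigenvalue and its aligned eigenfunction change by at most a constant, depending on the spectral gap, times the operator norm of the perturbation [6, Chapter 4]. The modes in $L^2$ thus converge at the stated rate, and $\psi^{-1}$ is 1-Lipschitz. ∎
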